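\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LC}{LC}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}

\title{Proper Completions in Query Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase and Freitag showed that every class of Littlestone dimension $d$ lies in a class of the same dimension which can be learned using its own members as hypotheses. This takes at most $d^2+1$ queries if membership queries are allowed, and can take exponentially many if they are not. We show that membership queries can be dispensed with at polynomial cost, provided that the teacher does not repeat a counterexample while a new one is available. Every class $\mc C$ on a finite set $X$ lies in a class $\mc H$ for which both $\log|\mc H|$ and the number of proper equivalence queries needed to learn $\mc H$ are polynomial in $\log|\mc C|+\log|X|$. The same holds against an unrestricted teacher if the learner may correct its hypotheses at the counterexamples already received. Angluin's lower bound for finite automata persists in this model, so the enlargement is necessary. The proof perturbs the game between concepts and examples so that every sample has sparse, exactly optimal strategies for both players.
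\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite set and let $\mc C\subseteq\mc H\subseteq\mc P(X)$. In learning by \emph{equivalence queries} \cite{Ang88}, a learner who knows $\mc C$ and $\mc H$ has to find a target $A\in\mc C$. It proposes hypotheses $B\in\mc H$ one at a time, and an adversarial teacher answers each incorrect proposal with a point of $A\triangle B$. The number of proposals needed in the worst case, counting the final correct one, is written $\LC^{EQ}(\mc C,\mc H)$. If the learner may also make \emph{membership queries}, asking for the label of a point of its choice, then the total number of queries needed is written $\LC^{EQ+MQ}(\mc C,\mc H)$. Learning is \emph{proper} when $\mc H=\mc C$.

With arbitrary hypotheses, the number of equivalence queries needed is $\Ldim(\mc C)+1\le\log_2|\mc C|+1$, where $\Ldim$ denotes Littlestone dimension \cite{Lit88}. Proper learning can be exponentially harder. Chase and Freitag \cite[Section 2.2]{CF} asked whether the obstructions to learning can be removed by enlarging $\mc C$ without making it much more complicated. For $d=\Ldim(\mc C)$, their answer is the class $\mc H_{d+1}$ of all sets which agree, on any $d+1$ points, with some member of $\mc C$. This class again has Littlestone dimension $d$. Moreover, repeating the construction adds nothing to it, and so their bounds apply to all targets in $\mc H_{d+1}$:\footnote{See \cite[Theorems 2.6, 2.14 and 2.24]{CF}. We use the numbering of the arXiv version.}
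\[
\LC^{EQ+MQ}(\mc H_{d+1},\mc H_{d+1})\le d^2+1,\qquad
\LC^{EQ}(\mc H_{d+1},\mc H_{d+1})\le (d+1)^d.
\]
We think of $\mc H_{d+1}$ as a \emph{proper completion} of $\mc C$. The completion is efficient when membership queries are available. This paper concerns efficient completions when they are not.

Theorem \ref{main} provides such a completion, up to a short list of exceptions. Let $D$ be of order $\log|\mc C|+\log|X|$. We construct $\mc H\supseteq\mc C$ with $\log|\mc H|=O(D^5)$ such that every member of $\mc H$ can be learned with $O(D^{10})$ equivalence queries, each of which differs from a member of $\mc H$ at $O(D^9)$ points. It follows that $\mc H$ is properly learnable with polynomially many equivalence queries from any teacher who supplies a \emph{new} counterexample whenever one exists. In online terms, $\mc H$ has a deterministic proper learner with a polynomial mistake bound on every sequence of distinct points. We have not tried to optimize the exponents. We do not settle whether strictly proper learning is possible against a teacher who may repeat the same counterexample forever.

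Earlier work gives good hypotheses for learning $\mc C$ itself. Bshouty, Cleve, Gavald\`a, Kannan and Tamon \cite{BCGKT} use majority votes of $O(\log|X|)$ concepts. Hanneke, Livni and Moran \cite{HLM} achieve $O(d)$ queries with votes whose size is proportional to the dual VC dimension. However, to learn the votes in this way one needs votes of votes, and so on. Closing a class under majority votes is not an option, since a class which shatters every pair of points generates all of $\mc P(X)$.\footnote{A pattern on $j\ge3$ points is matched by the majority of three sets, each matching it except possibly at one point, with a different point for each set.} The difficulty is to find a small class at which the process stops. Half-spaces and extremal classes are closed in the required sense \cite{BHMZ}, but some classes of VC dimension $2$ embed only in half-spaces of dimension polynomial in $|X|$ \cite{AMY}; see \cite{CCHMY} for the problem of embedding in extremal classes. To our knowledge, no completion for equivalence queries with bounds polynomial in $D$ was known, with or without exceptions.

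In section \ref{newsec} we relate new counterexamples to lists of exceptions. We also show that the restriction on the teacher is mild: lower bounds for ordinary equivalence queries carry over after padding, and $\mc H_{d+1}$ can still require exponentially many queries.

Section \ref{construction} contains the construction. We first give each concept a small random allowance for error. Linear programming duality then yields a small family of partial functions which is closed with no exceptions at all (Theorem \ref{helly}). Finally, we fill in the undefined values at random.

In section \ref{applications} we characterize the classes on $\{0,1\}^n$ which have efficient proper completions, and apply the result to circuits and regular languages.

\section{Learning from new counterexamples}\label{newsec}

Throughout, base sets are finite, and base sets and concept classes are nonempty. We identify a set with its characteristic function.

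\begin{defn}
A teacher \emph{gives new counterexamples} if, whenever $A\triangle B$ contains a point which has not been returned before, the teacher answers the hypothesis $B$ with such a point. Let $\LC^{new}(\mc C,\mc H)$ be the least number of equivalence queries from $\mc H$ which suffices to learn every $A\in\mc C$ from every such teacher.

For $t\ge0$, let $\mc H^{[t]}$ be the class of sets which differ from some member of $\mc H$ in at most $t$ points.
\end{defn}

Lists of exceptions are a familiar device in learning theory; see for instance \cite{BP}. Up to polynomial factors, granting them to the learner is the same as asking the teacher for new counterexamples.

\begin{prop}\label{simulation}
Let $\mc C\subseteq\mc H$.
\begin{description}
\item[(i)] For every $t\ge0$, we have $\LC^{new}(\mc C,\mc H)\le(t+1)\LC^{EQ}(\mc C,\mc H^{[t]})+1$.
\item[(ii)] If $q=\LC^{new}(\mc C,\mc H)$, then $\LC^{EQ}(\mc C,\mc H^{[q]})\le q$. This is achieved by a learner which alters members of $\mc H$ only at earlier counterexamples.
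\end{description}
\end{prop}

\begin{proof}
(i) We simulate an optimal learner with hypotheses in $\mc H^{[t]}$. When it proposes $G$, choose $H\in\mc H$ with $|G\triangle H|\le t$, and submit $H$ for as long as the teacher returns new points of $G\triangle H$. Within $t+1$ queries one of three things happens. If $H$ is accepted, we are done. If the teacher returns an old point, then every point of $A\triangle H$ has already been returned, so we know $A$ and submit it. If the teacher returns a new point outside $G\triangle H$, then this point is a counterexample to $G$, and we pass it to the simulated learner. The last case cannot occur when $G=A$, which gives the bound.

(ii) We simulate an optimal learner for new counterexamples. When it proposes $H$, submit the set obtained by correcting $H$ at all earlier counterexamples. Any counterexample to this set is a new counterexample to $H$, and we pass it on. When $H=A$, the corrected set is also $A$.
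\end{proof}

Other restrictions on the teacher have been studied, including random counterexamples \cite{AD}, \cite[Section 4]{CF} and symmetric adversaries \cite{BLMMN}. Random counterexamples make every class properly learnable with $O(\log|\mc C|)$ expected queries \cite{AD}. New counterexamples are much less helpful, since the teacher can make any counterexample new by changing an irrelevant coordinate. For a set $B$, write $B_y=\{x\mid(y,x)\in B\}$.

\begin{prop}\label{padding}
Let $\mc C\subseteq\mc H$ be classes on $X$, and let $\mc C'\subseteq\mc H'$ be classes on a set containing $Y\times X$. Suppose that for each $A\in\mc C$ there is $A'\in\mc C'$ with $A'_y=A$ for all $y\in Y$, and that $B_y\in\mc H$ for all $B\in\mc H'$ and $y\in Y$. Then
\[
\LC^{new}(\mc C',\mc H')\ge\min\{|Y|,\ \LC^{EQ}(\mc C,\mc H)\}.
\]
\end{prop}

\begin{proof}
Suppose $q=\LC^{new}(\mc C',\mc H')\le|Y|$, and fix distinct $y_1,\dots,y_q\in Y$. To learn $A\in\mc C$, simulate an optimal learner for $\mc C'$. When its $j$th hypothesis is $B$, submit $B_{y_j}$. A counterexample $x$ gives a new counterexample $(y_j,x)$ to $B$ for the target $A'$. Unless we succeed earlier, the simulated learner proposes $A'$ within $q$ queries, and then we submit $A$.
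\end{proof}

\begin{exam}\label{tree}
Fix $d\ge3$. Let $X$ be the set of non-root nodes of the ternary tree of height $d$, and let $\mc C$ be the class of branches. By \cite[Example 2.15]{CF}, we have $\Ldim(\mc C)=d$ and $\LC^{EQ}(\mc C,\mc C)=3^d$, and a set which agrees with some branch on any four points is a branch.

Take $|Y|=3^d$ and $\mc C'=\{Y\times A\mid A\in\mc C\}$. Duplicating points changes neither the Littlestone dimension nor the four-point property, so the completion $\mc H_{d+1}$ of $\mc C'$ is $\mc C'$ itself. By Proposition \ref{padding}, $\LC^{new}(\mc C',\mc C')\ge3^d$, although $\log|\mc C'|+\log|Y\times X|=O(d)$.
\end{exam}

\section{Obtaining a properly learnable class}\label{construction}

Fix a class $\mc C$ on $X$, and put
\[
D=\lceil\log_2(8|\mc C||X|)\rceil,\qquad m=128D^4+2.
\]
An \emph{example} is an element of $Z=X\times\{0,1\}$. Following \cite{CF}, a \emph{partially specified subset} is a partial function from $X$ to $\{0,1\}$. We identify it with its graph, which is a set of examples. A set $C\subseteq X$ \emph{errs} on the example $z=(x,i)$ if $C(x)\ne i$. Let $\err(C,z)$ be $1$ in this case and $0$ otherwise. For a probability distribution $\lambda$ on $Z$, let $\err(C,\lambda)$ be the expectation of $\err(C,z)$.

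The natural candidates for hypotheses are weighted votes of concepts, restricted to the points where the vote is won by a fixed margin. There are too many such votes. Sampling makes a vote sparse, but it costs a little of the margin, so it does not return a member of the family we started with. We will arrange for the best vote on any sample to be sparse already.

\subsection{Perturbing the errors}

Exponential perturbations of this kind come from Kalai and Vempala \cite{KV} and from Miller, Peng and Xu \cite{MPX}. The next lemma is known, and appears in essentially this form in \cite{EN}. We include the short proof.

\begin{lem}\label{shifts}
Let $a_1,\dots,a_M$ be real numbers and let $Y_1,\dots,Y_M$ be independent exponential random variables of mean $1$. The probability that more than $m$ of the numbers $a_j+Y_j$ lie within $1$ of their maximum is at most $(1-1/e)^m\le2^{-m/2}$.
\end{lem}

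\begin{proof}
We may assume that $M>m$, and ties have probability $0$. Condition on the set $I$ of indices of the $m$ largest numbers, and on the values $Y_j$ for $j\notin I$. Let $v=\max_{j\notin I}(a_j+Y_j)$. The variables $Y_j$ for $j\in I$ are now independent, each being conditioned on $Y_j>v-a_j$. The event in question requires $Y_j\le v-a_j+1$ for all $j\in I$. It remains to note that $\Pr(Y_j\le u+1\mid Y_j>u)\le1-1/e$ for every real $u$.
\end{proof}

A single perturbation can be made to work for all distributions on examples at once.

\begin{lem}\label{allowance}
There is a function $b:\mc C\to[0,\frac14]$ such that, for every probability distribution $\lambda$ on $Z$, at most $m$ concepts $C\in\mc C$ minimize $\err(C,\lambda)-b(C)$.
\end{lem}

\begin{proof}
Let $s=64D^3$, and let $\mc N$ be the set of empirical distributions of $s$-tuples of examples. Then $|\mc N|\le(2|X|)^s\le2^{Ds}$. For every $\lambda$ there is $\lambda'\in\mc N$ with
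\begin{equation}\label{net}
|\err(C,\lambda)-\err(C,\lambda')|\le\frac1{8D}\quad\text{for all }C\in\mc C.
\end{equation}
Indeed, by Hoeffding's inequality, $s$ independent samples from $\lambda$ fail to give such a $\lambda'$ with probability at most $2|\mc C|e^{-2D}<1$.

Choose independent exponential variables $Y_C$ of mean $1$, and set $b(C)=Y_C/(4D)$. The probability that some $b(C)$ exceeds $\frac14$ is at most $|\mc C|e^{-D}\le\frac18$. Fix $\lambda'\in\mc N$ and apply Lemma \ref{shifts} with $a_C=-4D\err(C,\lambda')$. With probability at least $1-2^{-m/2}$, at most $m$ concepts come within $1/(4D)$ of minimizing $\err(C,\lambda')-b(C)$. Since $2^{Ds-m/2}=\frac12$, we can fix $b$ with values in $[0,\frac14]$ for which this holds for every $\lambda'\in\mc N$.

Given $\lambda$, take $\lambda'$ as in \eqref{net}. Every minimizer for $\lambda$ comes within $1/(4D)$ of the minimum for $\lambda'$, so there are at most $m$ of them.
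\end{proof}

\subsection{A closed family of partially specified subsets}

Fix $b$ as in Lemma \ref{allowance}, and let
\[
F(C,z)=\err(C,z)-b(C).
\]
Extend $F$ bilinearly, so that $F(\mu,\lambda)=\sum_{C,z}\mu(C)\lambda(z)F(C,z)$ for $\mu\in\mathbb R^{\mc C}$ and $\lambda\in\mathbb R^Z$. A single concept or example stands for the corresponding point mass.

\begin{defn}
For a probability distribution $\mu$ on $\mc C$, let
\[
P_\mu=\{z\in Z\mid F(\mu,z)\le0\}.
\]
Let $\mc G$ be the family of all sets $P_\mu$ with $|\supp\mu|\le m$.
\end{defn}

Thus $P_\mu$ consists of the examples on which the average error is at most the average allowance. For every $x$,
\[
F(\mu,(x,0))+F(\mu,(x,1))=1-2\sum_C\mu(C)b(C)>0,
\]
so $P_\mu$ is a partially specified subset. If $\mu$ is the point mass at $C$, then $P_\mu$ is the graph of $C$. Hence $\mc C\subseteq\mc G$.

The essential feature of the next theorem is that the same family $\mc G$ appears in its hypothesis and in its conclusion.

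\begin{thm}\label{helly}
We have $|\mc G|\le2^{Dm}$. Moreover, let $S\subseteq Z$, and suppose that every subset of $S$ of size at most $m+1$ is contained in a member of $\mc G$. Then $S$ is contained in a member of $\mc G$.
\end{thm}

\begin{proof}
Fix a tuple $C_1,\dots,C_m\in\mc C$, and represent each example $z$ by the vector $(F(C_j,z))_{j\le m}\in\mathbb R^m$. For $\mu$ supported on this tuple, $P_\mu$ is cut out by a homogeneous linear inequality. Such inequalities have VC dimension at most $m$, so by the Sauer--Shelah lemma they cut out at most $(2|X|+1)^m$ subsets of $Z$. Therefore $|\mc G|\le(|\mc C|(2|X|+1))^m\le2^{Dm}$.

For the second statement we may assume $S\ne\emptyset$. By the minimax theorem there is a number $v$ with
\[
v=\min_\mu\max_{z\in S}F(\mu,z)=\max_\lambda\min_{C\in\mc C}F(C,\lambda),
\]
where $\mu$ ranges over all probability distributions on $\mc C$, and $\lambda$ over those on $S$. The optimal $\lambda$ form a nonempty polytope $\Lambda$, defined by the inequalities $F(C,\lambda)\ge v$ for $C\in\mc C$. Fix a vertex $\lambda$ of $\Lambda$, and let
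\[
T=\{C\in\mc C\mid F(C,\lambda)=v\}.
\]
This is the set of minimizers of $\err(C,\lambda)-b(C)$, so $|T|\le m$ by Lemma \ref{allowance}.

We claim that $|\supp\lambda|\le m+1$. Otherwise there is a nonzero vector $\eta$, supported on $\supp\lambda$, which satisfies the at most $m+1$ linear equations $\sum_z\eta(z)=0$ and $F(C,\eta)=0$ for $C\in T$. The inequalities for $C\notin T$ are strict at $\lambda$, so $\lambda\pm\varepsilon\eta\in\Lambda$ for small $\varepsilon>0$. This is impossible at a vertex.

By hypothesis, $\supp\lambda\subseteq P_\nu$ for some distribution $\nu$. Hence $v\le F(\nu,\lambda)\le0$. Now let $\mu$ attain the minimum in the definition of $v$. Then $F(\mu,z)\le v\le0$ for all $z\in S$, so $S\subseteq P_\mu$. Also $F(\mu,\lambda)\le v$, while $F(C,\lambda)\ge v$ for every $C$, with equality only on $T$. It follows that $\supp\mu\subseteq T$, and so $P_\mu\in\mc G$.
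\end{proof}

\subsection{From partially specified to total subsets}

It remains to extend the members of $\mc G$ to total subsets, that is, to disambiguate $\mc G$ in the sense of \cite{AHHM}. The danger is that many of the extensions agree at points where the partial functions were undefined. Theorem \ref{helly} says nothing about such points. Random extensions keep their number small.

Put
\[
h=m+1,\qquad g=Dm+2,\qquad k=16hD,\qquad t=16hg.
\]
Then $k=O(D^5)$, $t=O(D^9)$, and $4|\mc G|\le2^g$. Independently for each $P\in\mc G$, choose a random function $\xi_P:X\to\{0,1\}$ whose values at any $t$ distinct points are independent and uniform.\footnote{A uniformly random function will do. The weaker requirement is used in Corollary \ref{circuits}.} Let $\widehat P\subseteq X$ agree with $P$ on $\dom(P)$ and with $\xi_P$ elsewhere.

Let $\mc V\subseteq\mc G$, and let $B$ be a partially specified subset. Write $u(\mc V,B)$ for the number of pairs $(P,(x,i))\in\mc V\times B$ with $x\notin\dom(P)$. Write $w(\mc V,B)$ for the number of these pairs which also have $\xi_P(x)\ne i$.

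\begin{lem}\label{random}
The functions $\xi_P$ can be chosen so that
\begin{equation}\label{luck}
u(\mc V,B)-3w(\mc V,B)<2g|\mc V|+2Dt
\end{equation}
for every nonempty $\mc V\subseteq\mc G$ and every partially specified subset $B$ of size $t$.
\end{lem}

\begin{proof}
Fix $\mc V$ and $B$. The number $u=u(\mc V,B)$ is not random, and $w=w(\mc V,B)$ is a sum of $u$ independent uniform bits. Thus
\[
\mathbb E\left[(3/2)^{u-3w}\right]=\left(\frac12\cdot\frac32+\frac12\cdot\frac49\right)^u\le1.
\]
By Markov's inequality, \eqref{luck} fails with probability at most $(4/9)^{g|\mc V|+Dt}\le2^{-g|\mc V|-Dt}$. There are at most $(2|X|)^t\le2^{Dt}$ choices of $B$. So the probability that \eqref{luck} fails for some $\mc V$ and $B$ is at most
\[
\sum_{j\ge1}|\mc G|^j2^{-gj}\le\sum_{j\ge1}4^{-j}<1.\qedhere
\]
\end{proof}

Fix such functions, and let
\[
\mc H=\{\widehat P\mid P\in\mc G\}.
\]
The members of $\mc C$ are already total, so $\mc C\subseteq\mc H$.

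\begin{defn}
The \emph{consensus} of a nonempty class $\mc W\subseteq\mc H$ is the set of examples on which fewer than $|\mc W|/k$ members of $\mc W$ err. Since $k\ge2$, it is a partially specified subset.
\end{defn}

Without its exceptions, the next lemma would be a form of the projection property of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}.

\begin{lem}\label{consensus}
For every nonempty $\mc W\subseteq\mc H$, some member of $\mc H$ errs on fewer than $t$ examples of the consensus of $\mc W$.
\end{lem}

\begin{proof}
Let $S$ be the consensus. If $|\mc W|\le k$, then no member of $\mc W$ errs anywhere on $S$. So assume $|\mc W|>k$. Choose $\mc V\subseteq\mc G$ such that $P\mapsto\widehat P$ is a bijection from $\mc V$ to $\mc W$. Call $(x,i)\in S$ \emph{accidental} if at least $|\mc V|/(2h)$ members of $\mc V$ are undefined at $x$.

Suppose there is a set $B$ of $t$ accidental examples. Then
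\[
u(\mc V,B)\ge\frac{t|\mc V|}{2h}
\qquad\text{and}\qquad
w(\mc V,B)\le\frac{t|\mc V|}{k}\le\frac{t|\mc V|}{12h},
\]
the latter because $B\subseteq S$. So the left side of \eqref{luck} is at least $t|\mc V|/(4h)$. On the other hand,
\[
2g|\mc V|=\frac{t|\mc V|}{8h}
\qquad\text{and}\qquad
2Dt=\frac{tk}{8h}<\frac{t|\mc V|}{8h},
\]
which contradicts \eqref{luck}. Hence there are fewer than $t$ accidental examples.

Let $S'$ be the set of examples in $S$ which are not accidental. If $z=(x,i)\in S'$ and $z\notin P$, then either $P$ is undefined at $x$ or $\widehat P$ errs on $z$. The number of such $P\in\mc V$ is therefore less than
\[
\frac{|\mc V|}{2h}+\frac{|\mc V|}{k}\le\frac{|\mc V|}{h}.
\]
Thus every subset of $S'$ of size at most $h=m+1$ is contained in a member of $\mc V$. By Theorem \ref{helly}, some $Q\in\mc G$ contains $S'$. Within $S$, the set $\widehat Q$ can err only on accidental examples.
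\end{proof}

We can now prove the main result. The learner is the one used by Balc\'azar, Castro, Guijarro and Simon \cite{BCGS}; see also \cite[Theorem 2.22]{CF}.

\begin{thm}\label{main}
Let $\mc C$ be a class on a finite set $X$, and let $D=\lceil\log_2(8|\mc C||X|)\rceil$. There are a class $\mc H\supseteq\mc C$ on $X$ and a number $t=O(D^9)$ such that:
\begin{description}
\item[(i)] $\Ldim(\mc H)\le\log_2|\mc H|=O(D^5)$;
\item[(ii)] $\LC^{EQ}(\mc H,\mc H^{[t]})=O(D^{10})$;
\item[(iii)] $\LC^{new}(\mc H,\mc H)=O(D^{19})$.
\end{description}
The implied constants are absolute.
\end{thm}

\begin{proof}
Take $\mc H$ and $t$ as above. Part (i) holds because $|\mc H|\le|\mc G|\le2^{Dm}$.

For (ii), let the target be any $A\in\mc H$. At each stage, let $\mc W$ be the class of members of $\mc H$ which agree with $A$ at all counterexamples received so far. By Lemma \ref{consensus}, the consensus of $\mc W$ has a total extension $G\in\mc H^{[t]}$. Submit $G$. If $x$ is a counterexample, then $(x,A(x))$ is not in the consensus, so at least $|\mc W|/k$ members of $\mc W$ are eliminated. The target is never eliminated, so after $q$ counterexamples we have $1\le|\mc H|(1-1/k)^q$. Hence the number of queries is at most
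\[
k\ln|\mc H|+1\le kDm+1=O(D^{10}).
\]

Part (iii) follows from (ii) and Proposition \ref{simulation}(i).
\end{proof}

By Proposition \ref{simulation}(ii), the bound in (iii) also holds against an unrestricted teacher, for a learner which submits members of $\mc H$ corrected at the earlier counterexamples. The theorem also has a consequence which does not mention learning. It bounds the strong consistency dimension \cite{BCGS,CF} of $\mc H$ with respect to $\mc H^{[t]}$, and it says that any sufficiently confident vote over $\mc H$ can be replaced by a single member of $\mc H$.

\begin{cor}\label{votes}
Let $K=kDm+1=O(D^{10})$, and let $S$ be a partially specified subset. Suppose that every restriction of $S$ to at most $K$ points extends to a member of $\mc H$. Then some member of $\mc H$ errs on at most $t$ examples of $S$. In particular, this conclusion holds if there is a probability distribution on $\mc H$ under which the probability of erring is less than $1/K$ on each example of $S$.
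\end{cor}

\begin{proof}
Otherwise every member of $\mc H^{[t]}$ errs somewhere on $S$. A teacher can then answer $K$ successive queries with examples from $S$, and some target in $\mc H$ is consistent with all these answers. This contradicts the bound $\LC^{EQ}(\mc H,\mc H^{[t]})\le K$ proved above. The last statement follows by a union bound.
\end{proof}

We do not know whether some other choice of $\mc H$ achieves polynomial bounds in Theorem \ref{main} with $t=0$. In our proof the exceptions enter only through the accidental examples of Lemma \ref{consensus}.

\section{Efficient completions of circuits and regular languages}\label{applications}

We now consider families of classes indexed by the length of the input. The equivalence of the first three conditions below follows from \cite{Lit88,CF}. The fourth is new.

\begin{thm}\label{characterization}
For each $n$, let $\mc C_n$ be a class on $X_n=\{0,1\}^n$. The following are equivalent:
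\begin{description}
\item[(i)] The VC dimension of $\mc C_n$ is polynomially bounded in $n$.
\item[(ii)] $\LC^{EQ}(\mc C_n,\mc P(X_n))$ is polynomially bounded.
\item[(iii)] There are classes $\mc H_n\supseteq\mc C_n$ with $\LC^{EQ+MQ}(\mc H_n,\mc H_n)$ polynomially bounded.
\item[(iv)] There are classes $\mc H_n\supseteq\mc C_n$ with $\LC^{new}(\mc H_n,\mc H_n)$ polynomially bounded.
\end{description}
\end{thm}

\begin{proof}
By the Sauer--Shelah lemma,
\[
\VC(\mc C_n)\le\Ldim(\mc C_n)\le\log_2|\mc C_n|\le(n+1)\VC(\mc C_n).
\]
Since $\LC^{EQ}(\mc C_n,\mc P(X_n))=\Ldim(\mc C_n)+1$, conditions (i) and (ii) are equivalent.

(i) $\Leftrightarrow$ (iii): For the forward direction, use the completion of Chase and Freitag recalled in the introduction. Conversely, by \cite[Theorem 2.26]{CF}, a polynomial bound on the number of equivalence and membership queries implies a polynomial bound on $\Ldim(\mc H_n)$, and hence on $\Ldim(\mc C_n)$.

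(i) $\Rightarrow$ (iv): The parameter $D$ of $\mc C_n$ is polynomially bounded, so Theorem \ref{main} applies.

(iv) $\Rightarrow$ (ii): This is immediate from Proposition \ref{simulation}(ii).
\end{proof}

The members of the completion can also be taken to be easy to evaluate whenever the members of $\mc C$ are.

\begin{cor}\label{circuits}
Let $s\ge n$, and let $\mc C$ be the class of subsets of $\{0,1\}^n$ computed by Boolean circuits of size at most $s$. There is a class $\mc H\supseteq\mc C$, all of whose members have circuits of size polynomial in $s$, such that $\LC^{new}(\mc H,\mc H)$ is polynomial in $s$.
\end{cor}

\begin{proof}
Counting circuits shows that $D$, and hence $m$ and $t$, are polynomial in $s$. Identify $\{0,1\}^n$ with the field of order $2^n$. Let $\xi_P(x)$ be the first bit of $p_P(x)$, where $p_P$ is a uniformly random polynomial of degree less than $t$. The values of $\xi_P$ at any $t$ distinct points are independent and uniform, as required, and $\xi_P$ has a circuit of size polynomial in $n$ and $t$.

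Let $P=P_\mu$, where $\mu$ is supported on $C_1,\dots,C_m$. For each $i\in\{0,1\}$, the condition $(x,i)\in P$ is a linear threshold function of the bits $C_1(x),\dots,C_m(x)$. Every such function has integer weights of $O(m\log m)$ bits \cite{Mur}, and so has a circuit of size polynomial in $m$. These two conditions and the bit $\xi_P(x)$ determine $\widehat P(x)$.
\end{proof}

Finally, let $\mc L_{n,\ell}$ be the class of sets of binary strings of length at most $\ell$ defined by deterministic automata with at most $n$ states. This class is properly learnable with polynomially many equivalence and membership queries; see \cite[Section 3]{CF}. For equivalence queries alone, Angluin's approximate fingerprints \cite{Ang90} show that $\LC^{EQ}(\mc L_{n,\ell},\mc L_{2n,\ell})$ is not polynomially bounded in $n$, for a suitable $\ell$ polynomial in $n$. New counterexamples do not remove this obstruction, but passing to the completion does.

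\begin{cor}
The quantity $\LC^{new}(\mc L_{n,\ell},\mc L_{n,\ell})$ is not bounded by a polynomial in $n$ and $\ell$. However, there are classes $\mc H_{n,\ell}\supseteq\mc L_{n,\ell}$ for which $\log|\mc H_{n,\ell}|$ and $\LC^{new}(\mc H_{n,\ell},\mc H_{n,\ell})$ are both bounded by a polynomial in $n$ and $\ell$.
\end{cor}

\begin{proof}
Let $Y=\{0,1\}^n$, and identify $(y,x)$ with the concatenation $yx$. An automaton can skip a prefix of length $n$ at the cost of $n$ extra states, and fixing the prefix of its input only changes its initial state. So Proposition \ref{padding} gives
\[
\LC^{new}(\mc L_{2n,n+\ell},\mc L_{2n,n+\ell})\ge\min\{2^n,\ \LC^{EQ}(\mc L_{n,\ell},\mc L_{2n,\ell})\},
\]
which proves the first statement. For the second, the base set has fewer than $2^{\ell+1}$ elements and $|\mc L_{n,\ell}|\le n^{2n}2^n$. Thus $D$ is polynomial in $n$ and $\ell$, and Theorem \ref{main} applies.
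\end{proof}

\end{document}
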